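# The Key Length of Near-Perfect and Perfect Stealth with Vanishing Power over Binary Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stealth communication over noisy binary symmetric channels is studied for i.i.d. obfuscation of energy $w\sim bn^\beta$, $0<\beta<1$, and messages of order $w$ nats. If the warden's divergence must be at most $\delta$ and $\log(1/\delta)/w\to\infty$, the shortest key is shown to have length asymptotic to $\min\{\log(1/\delta),\,fw\log(n/w)\}$, where $f$ is the fraction of capacity used. This holds with unlimited private randomness and includes perfect stealth. If $\log(1/\delta)$ is proportional to $w$, the optimal key rate is determined for arbitrary encoders at capacity, and for deterministic encoders at every positive rate up to capacity.

## I. Introduction

A sender Alice communicates stealthily with a receiver Bob if a warden, Warren, cannot tell her codewords from the obfuscation that she sends when idle [2]. Covert communication [3]–[6] is the case in which the idle sender is silent. Lentner and Kramer [1] connected the two problems for binary symmetric channels (BSCs). They used i.i.d. obfuscation with energy $w=bn^\beta$ in $n$ channel uses, and hence with vanishing power (VP), and showed that order $w$ nats can be sent with a key of order $w$ nats.

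If information and obfuscation have the same energy, Warren's divergence is zero for the uncoded signals in [1]. For coded signals, the resolvability exponent of [1] makes it exponentially small in $w$. We ask how small the divergence can be for a given key length, and how much key makes it zero.

Resolvability exponents [7] are known exactly for random codebooks at fixed power [8], [9]. Bounds in variational distance for arbitrary codebooks appear in [10]. These results limit the number of input strings. A stealth encoder with private randomness can use every string, so a converse must also exploit the fact that Bob decodes. The key converse in [5] is a first-order bound that does not depend on how fast the divergence decays relative to the message length. Perfect stealth at positive rate is studied in [11], [12].

We prove two results. Both assume crossover probabilities in $(0,1/2)$, an obfuscation exponent $0<\beta<1$, and messages of $(R+o(1))w$ nats with $0<R\le C$. Here $C$ is Bob's capacity per unit energy.

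1. If the divergence must be at most $\delta$, and $\log(1/\delta)/w\to\infty$, then the optimal key length over all encoders is
$$(1+o(1))\min\left\{\log\frac1\delta,\ \frac RC\,w\log\frac nw\right\}.$$
Each nat of key thus buys one nat of $\log(1/\delta)$, up to a threshold at which perfect stealth becomes possible. Warren's crossover probability does not appear.
2. For $\delta=e^{-sw}$ with fixed $s>0$, we find the optimal key rate if $R=C$ or if the encoder is deterministic. The corresponding exponent strictly exceeds both that of [1] and the VP limit of the exact i.i.d. random coding exponent.

The converses hold for every error probability bounded away from one.

Sec. II describes the model. Sec. III constructs a test for Warren and shows that every reliable code is exposed to it. Sec. IV proves the two results, and Sec. V compares them with earlier bounds.

## II. Preliminaries

### A. Notation

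Logarithms are natural. We write $\bar a=1-a$ and $[a]^+=\max(a,0)$. The binary entropy is $h(a)$ and the binary divergence is $D(a\|a')$. A binary string is identified with its support, so its energy is $|x|$. The symbol $\omega(w)$ denotes a quantity whose ratio to $w$ tends to infinity. Constants may depend on all fixed parameters, but not on $n$.

We use two standard inequalities [13]. The first is
$$D(P\|Q)\ge \mathbb E_P\phi-\log \mathbb E_Qe^{\phi}.\tag{1}$$
The second is the Efron–Stein inequality. If $Y$ has independent bits and $Y^{\oplus i}$ is $Y$ with bit $i$ flipped, then
$$\operatorname{Var}F(Y)\le\frac12\sum_i\mathbb E\big(F(Y)-F(Y^{\oplus i})\big)^2.\tag{2}$$

### B. Stealth Codes

Fix $0<p,q<1/2$, $b>0$ and $0<\beta<1$. Let $w=(b+o(1))n^\beta$ and $\mu=w/n$. Then
$$\log n=o(w),\qquad n\mu^2=o(w),\qquad \log(1/\mu)\sim(1-\beta)\log n.$$
Alice sends $X\in\{0,1\}^n$. Bob receives $Y$ through a BSC$(p)$, and Warren receives $Z$ through a BSC$(q)$. The obfuscation has law $\nu_0=\mathrm{Bernoulli}(\mu)^n$ and induces the product law $Q$ at Warren.

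A code has a uniform message $W$ with $M$ values and an independent uniform key $V$ with $K$ values. Put $U=(W,V)$ and $N=MK$. The encoder is any conditional law $P_{X|U}$. It is *deterministic* if $X$ is a function of $U$. Bob estimates $W$ by a function of $(Y,V)$, with average error probability $P_e$. Stealth is measured by
$$\Delta=D(P_Z\|Q).$$
A sequence of codes has *rate* $R$ if $\log M=(R+o(1))w$. We impose no energy constraint, since Lemma 3 shows that stealth itself fixes the energy.

Define
$$C=(1-2p)\log\frac{\bar p}{p},\qquad \psi(\lambda)=\log\left(\bar q^{\,1+\lambda}q^{-\lambda}+q^{1+\lambda}\bar q^{\,-\lambda}\right).$$
Note that $\psi(0)=0$ and $\psi(\lambda)>0$ for $\lambda>0$.

The mutual information of the BSC$(p)$ with a Bernoulli$(t)$ input is $\iota(t)=tC-D(p+(1-2p)t\,\|\,p)$. Let $\chi=(1-2p)^2/(p\bar p)$. The chi-squared bound on divergence and Pinsker's inequality give, respectively,
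$$\iota(t)\ge t(C-\chi t),\qquad \iota(t)\ge2(1-2p)^2t(1-t).\tag{3}$$
In particular, $n\iota(\mu)=(C+o(1))w$.

For $0<\lambda\le1$ we also have
$$\mathbb E\left[\left(\frac{P(Z|x)}{Q(Z)}\right)^{\lambda}\,\middle|\,X=x\right]=\exp\left\{|x|\big(\psi(\lambda)+O(\mu)\big)+O(n\mu^2)\right\}.\tag{4}$$
Indeed, each one of $x$ contributes a factor $e^{\psi(\lambda)+O(\mu)}$. Each zero contributes $1+O(\mu^2)$, because the terms linear in $\mu$ cancel.

### C. Random Coding

The following lemma combines threshold decoding with the usual resolvability estimate [2], [7].

**Lemma 1.** *Let $0<R\le C$ and $M=\lfloor\exp\min\{Rw,\ n\iota(\mu)-2w^{2/3}\}\rfloor$, so that the rate is $R$. Draw $N=MK$ codewords independently from a law $\nu\le2\nu_0$, and let $\bar P$ be the law that $\nu$ induces at Warren. Then $\mathbb EP_e\to0$ uniformly in $K$, and*
$$\mathbb E\Delta\le D(\bar P\|Q)+\mathbb E\log\left(1+\frac{P(Z|X)}{N\bar P(Z)}\right),\qquad X\sim\nu.\tag{5}$$

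*Proof:* Bob looks for a unique codeword, among those for his key, whose information density with respect to $\nu_0$ exceeds $n\iota(\mu)-w^{2/3}$. Under $\nu_0$ this density has mean $n\iota(\mu)$ and variance $O(w)$. Since $\nu\le2\nu_0$, the transmitted word fails the test with probability $O(w^{-1/3})$. By Markov's inequality, some other word passes with probability at most $2Me^{-n\iota(\mu)+w^{2/3}}\to0$.

Given that the transmitted codeword is $x$, the mean of $P_Z(z)$ over the other codewords is at most $\bar P(z)+P(z|x)/N$. Jensen's inequality now gives (5). ∎

## III. Detecting VP Codes

### A. A Polynomial Test

Let $\hat X_i=(Z_i-q)/(1-2q)$ and $\hat X_A=\prod_{i\in A}\hat X_i$. With $\kappa=\bar q/(1-2q)>1$, we have
$$|\hat X_A|\le\kappa^{|A|},\qquad \mathbb E[\hat X_A\mid X]=\mathbf 1\{A\subseteq X\}.\tag{6}$$
The conditional mean is never negative. Alice therefore cannot cancel the bias caused by some inputs by occasionally sending others. Put
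$$\Lambda_d=(2\kappa^2)^de^{n\mu^2}.$$

**Lemma 2.** *Let $X$ have any law and let $B$ be a set of positions. Let $g\ge0$ be a function on the $d$-element subsets of $B$ such that $\sum_Ag(A)\le1$ and $g(A)\le\Pr[A\subseteq X]$ for all $A$. Put $G=\sum_Ag(A)^2$. Then the marginals on $B$ satisfy*
$$D(P_{Z_B}\|Q_B)\ge\frac{G-2\mu^d}{4\Lambda_d}.$$

*Proof:* Let $S=\sum_Ag(A)\hat X_A$. By (6),
$$|S|\le\kappa^d,\qquad \mathbb E_PS\ge G,\qquad \mathbb E_QS\le\mu^d.$$
Under $Q$ the $\hat X_i$ are independent with mean $\mu$, so $\mathbb E_Q\hat X_A\hat X_{A'}\le\kappa^{2d}\mu^{|A\triangle A'|}$. Using $2g(A)g(A')\le g(A)^2+g(A')^2$, we obtain
$$\mathbb E_QS^2\le G\kappa^{2d}\sum_j\binom dj\binom nj\mu^{2j}\le G\kappa^{2d}2^d(1+\mu^2)^n\le G\Lambda_d.$$
Apply (1) with $\phi=S/(2\Lambda_d)$. Since $|\phi|\le1$, we have $e^\phi\le1+\phi+\phi^2$. The divergence is thus at least
$$\frac{G-\mu^d}{2\Lambda_d}-\frac{G}{4\Lambda_d}.\qquad∎$$

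**Lemma 3.** *If $\Delta\le n^{-4}$, then $\mathbb E(|X|-w)^2=O(w)$. In particular, $\big||X|-w\big|\le w^{2/3}$ with probability $1-o(1)$.*

*Proof:* We have $(|X|-w)^2=\sum_{i\ne j}X_iX_j+(1-2w)\sum_iX_i+w^2$. Replacing each $X_i$ by $\hat X_i$ gives an unbiased estimator of magnitude $O(n^2)$. Its mean under $Q$ is $w\bar\mu$. By Pinsker's inequality, its mean under $P_Z$ differs from this by $O(n^2\sqrt\Delta)=O(1)$. ∎

### B. Cores of Reliable Codes

Private randomness might seem to let Alice spread her energy so that no set of positions is favored. The next lemma rules this out. Each message and key have a *core*, a large fixed set of positions that Alice fills with ones sufficiently often. The conclusion resembles the extraction of cores in sunflower arguments [14], although the proof here uses mutual information.

**Lemma 4.** *Consider codes of rate $R>0$ with $P_e\le\epsilon<1$ and $\Delta\le n^{-4}$. Then $f=R/C\le1$. For each $0<\eta<f$ there is a constant $c$ such that, for large $n$, there are sets $T(u)$ of size $\ell=\lfloor(f-\eta)w\rfloor$ with*
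$$\Pr[T(U)\subseteq X]\ge e^{-cw}.$$
*If $R=C$, then $c$ can be any positive number.*

*Proof:* *Step 1: Conditioning.* For $u=(m,v)$, let $\mathcal D_u$ be the set of outputs decoded as $m$ under key $v$. Put $\gamma=(1-\epsilon)/3$. Call $(u,x)$ good if
$$\big||x|-w\big|\le w^{2/3}\quad\text{and}\quad\Pr[Y\in\mathcal D_u\mid X=x]\ge\gamma.$$
Lemma 3 gives $3\gamma\le\Pr[\text{good}]+\gamma+o(1)$, so $\Pr[\text{good}]\ge\gamma$ for large $n$.

For the rest of the proof, condition on $(U,X)$ being good. This leaves the channel unchanged and costs only a factor $\gamma$ in the conclusion. We now have $\Pr[U=u]\le1/(\gamma N)$ and $|X|\le2w$.

*Step 2: Information left for private randomness.* We show that
$$J:=I(X;Y|U)\le(C-R+o(1))w.\tag{7}$$
Let $P_0=\mathrm{Bernoulli}(p)^n$ and $\theta=\bar p/p$, and define
$$F_u(y)=\log\frac{P(y|u)}{P_0(y)}=\log\mathbb E\Big[\prod_{i\in X}\theta^{2y_i-1}\,\Big|\,U=u\Big].$$
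Write $F=F_U(Y)$, and note that $|F|\le2w\log\theta$.

Let $m_i=\Pr[X_i=1\mid u,y]$. Flipping $y_i$ multiplies $e^{F_u(y)}$ by $1+(\theta^{\pm2}-1)m_i$, so it changes $F_u(y)$ by at most $\theta^2m_i$. Since $\sum_im_i^2\le\sum_im_i\le2w$ for every $y$, inequality (2) gives
$$\operatorname{Var}(F\mid U=u,X=x)\le\theta^4w.$$

Next, $\sum_uP_0(\mathcal D_u)\le K$, and hence
$$\Pr\big[Y\in\mathcal D_U,\ F\le\log M-\sqrt w\,\big]\le\sum_u\frac{Me^{-\sqrt w}}{\gamma N}P_0(\mathcal D_u)\le\frac{e^{-\sqrt w}}\gamma.$$
By Markov's inequality and goodness, all pairs $(u,x)$ outside a set of probability $o(1)$ therefore satisfy
$$\Pr[F>\log M-\sqrt w\mid u,x]\ge\gamma/2.$$
For these pairs, Chebyshev's inequality gives $\mathbb E[F\mid u,x]\ge\log M-O(\sqrt w)$. Since $|F|=O(w)$, we get $\mathbb EF\ge(R-o(1))w$. Finally,
$$J=\mathbb E\log\frac{P(Y|X)}{P_0(Y)}-\mathbb EF=C\,\mathbb E|X|-\mathbb EF.$$
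This proves (7), and $J\ge0$ gives $R\le C$.

*Step 3: Estimating the input.* Let $t_i=\Pr[X_i=1\mid U,Y_1,\dots,Y_{i-1}]$. The chain rule gives $J=\sum_i\mathbb E\,\iota(t_i)$. Fix $0<\tau<1$ so small that
$$\chi\tau<C,\qquad\frac{C-R}{C-\chi\tau}\le1-f+\frac\eta4,$$
and let $\hat T=\{i:t_i\ge\tau\}$. By (3),
$$\mathbb E|X\setminus\hat T|=\sum_i\mathbb E\big[t_i\mathbf 1\{t_i<\tau\}\big]\le\frac J{C-\chi\tau},$$
$$\mathbb E|\hat T\setminus X|=\sum_i\mathbb E\big[(1-t_i)\mathbf 1\{t_i\ge\tau\}\big]\le\frac J{2(1-2p)^2\tau}.$$
Let $\mathcal E$ be the event that
$$|X\setminus\hat T|\le(1-f+\eta/2)w\quad\text{and}\quad|\hat T\setminus X|\le\zeta w.$$
By (7) and Markov's inequality, the first condition fails with probability bounded away from one. The second fails with probability $O(1/\zeta)$. Thus $\Pr[\mathcal E]\ge\gamma'$ for suitable constants $\zeta$ and $\gamma'>0$. If $R=C$, then $J=o(w)$, and we may take any $\zeta>0$ with $\gamma'=1/2$.

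*Step 4: Removing the observation.* Given $U$, draw $T'$ from $P_{\hat T|U}$ independently of $X$. Let $\mathcal E'$ be the event $\mathcal E$ with $T'$ in place of $\hat T$. Data processing gives
$$J\ge I(X;\hat T|U)\ge\Pr[\mathcal E]\log\frac1{\Pr[\mathcal E']}-\log2,$$
so $\Pr[\mathcal E']\ge e^{-(J+\log2)/\gamma'}$.

Order $T'$ uniformly at random and let $T$ consist of its first $\ell$ elements. If $|T'|<\ell$, let $T=\{1,\dots,\ell\}$. On $\mathcal E'$ we have $\ell\le|T'\cap X|\le2w$ and $|T'\setminus X|\le\zeta w$. The elements of $T'\cap X$ then come first with probability
$$\binom{|T'|}{|T'\setminus X|}^{-1}\ge e^{-w\varphi(\zeta)},\qquad\varphi(\zeta)=(2+\zeta)\,h\!\left(\frac\zeta{2+\zeta}\right),$$
and in that case $T\subseteq X$.

Since $T$ and $X$ are independent given $U$, we may replace $T$ by its best value $T(u)$ for each $u$. The lemma therefore holds for every $c>(C-R)/\gamma'+\varphi(\zeta)$. Its last claim follows because $\varphi(\zeta)\to0$ as $\zeta\to0$. ∎

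## IV. Key Length with VP Obfuscation

### A. Near-Perfect and Perfect Stealth

We use the convention $\log(1/0)=\infty$.

**Theorem 1.** *In the model of Sec. II-B, let $0<R\le C$ and $f=R/C$. Allow arbitrary encoders.*

*(a) For every $\epsilon<1$ and $\eta>0$ there is a constant $c$ such that all code sequences of rate $R$ with $P_e\le\epsilon$ satisfy, for large $n$,*
$$\log K\ge\min\left\{\log\frac1\Delta-cw,\ (f-\eta)\,w\log\frac nw\right\}.\tag{8}$$

*(b) For every sequence $\delta_n\in[0,1]$ there are codes of rate $R$ with $P_e\to0$, $\Delta\le\delta_n$ for large $n$, and*
$$\log K\le\min\left\{\log\frac1{\delta_n},\ fw\log\frac nw\right\}+O(w).\tag{9}$$

*If $\log(1/\delta_n)/w\to\infty$, the optimal key length is therefore asymptotic to the minimum in (9).*

*Proof:* *Converse:* We may assume $\eta<f$. If $\Delta>n^{-4}$, the first term in (8) is negative for large $n$, and there is nothing to prove. For the remaining $n$, apply Lemma 4 with $\eta/2$ and put
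$$g(A)=\Pr[T(U)=A,\ A\subseteq X].$$
This function satisfies the hypotheses of Lemma 2 with $d=\ell$ and $B=\{1,\dots,n\}$. It has total mass at least $e^{-O(w)}$ and at most $MK$ nonzero values. The Cauchy–Schwarz inequality and $\log M=O(w)$ give
$$G\ge e^{-O(w)}/K.$$
If $G<4\mu^\ell$, then for large $n$
$$\log K\ge\ell\log(1/\mu)-O(w)\ge(f-\eta)w\log(1/\mu).$$
Otherwise Lemma 2 gives $\Delta\ge G/(8\Lambda_\ell)\ge e^{-O(w)}/K$. This proves (8).

*Achievability of the first term:* Let $\delta_n>0$ and use Lemma 1 with $\nu=\nu_0$. By (5), and (4) with $\lambda=1$, we have $\mathbb E\Delta\le e^{O(w)}/K$. A key of length $\log(1/\delta_n)+O(w)$ thus gives $\mathbb E\Delta\le\delta_n/2$. By Markov's inequality, some codebook has both $\Delta\le\delta_n$ and $P_e\le3\,\mathbb EP_e$.

*Achievability of the second term:* We turn an approximation into an exact one by coupling, an idea used for perfect stealth in [12]. First let $R=C$.

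Under $\nu_0$, the variable $-\log\nu_0(X)$ has mean $nh(\mu)=w\log(1/\mu)+O(w)$ and variance $O(w\log^2n)$. So there is a set $\mathcal A$ with $\nu_0(\mathcal A)\to1$ and $|\mathcal A|\le e^{nh(\mu)+w}$. Use Lemma 1 with $\nu=\nu_0$ and $K=\lceil e^{nh(\mu)+2w}\rceil$. The empirical law $\hat\nu$ of the $N$ codewords satisfies
$$\mathbb E\sum_x|\hat\nu(x)-\nu_0(x)|\le\sum_{x\in\mathcal A}\sqrt{\frac{\nu_0(x)}N}+2\nu_0(\mathcal A^c)\le\sqrt{\frac{|\mathcal A|}N}+o(1)\to0.$$
Fix codebooks for which this distance and $P_e$ both vanish. Alice passes her codeword through the conditional law of a maximal coupling of $\hat\nu$ and $\nu_0$. The word changes with probability $o(1)$, so $P_e$ still vanishes. The input now has law exactly $\nu_0$, so $\Delta=0$.

For $R<C$, use this code on the first $\lfloor fn\rfloor$ positions and send independent obfuscation on the rest. Choosing the better of the two constructions for each $n$ gives (9). ∎

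### B. Exponential Stealth

For $s>0$, define
$$r^*(s)=\min_{0<\lambda\le1}\frac{s+\psi(\lambda)}\lambda.$$

**Theorem 2.** *In the model of Sec. II-B, fix $s>0$ and $0<R\le C$.*

*(a) For every $k>[r^*(s)-R]^+$ there are deterministic codes of rate $R$ with $P_e\to0$ and, for large $n$, $\Delta\le e^{-sw}$ and $\log K\le kw$.*

*(b) Suppose that $R=C$ or that the encoders are deterministic. Then codes of rate $R$ with $P_e\le\epsilon<1$ and $\Delta\le e^{-sw}$ satisfy*
$$\liminf_{n\to\infty}\frac{\log K}w\ge[r^*(s)-R]^+.$$

Both parts use the degree $d=\lceil w/\sqrt{\log n}\,\rceil$, for which
$$d=o(w),\qquad\Lambda_d=e^{o(w)},\qquad\mu^d\le(\mu/q)^d=e^{-\omega(w)}.\tag{10}$$

The i.i.d. ensemble loses because its heavy codewords dominate the mean of (4). Codewords of a single weight will not do either, since Warren can estimate the mean and variance of the weight. We remove the heavy words while preserving $d$ moments. The use of noise to strengthen $d$-wise independence is familiar from pseudorandomness [15].

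**Lemma 5.** *Fix $0<\eta<1$. For large $n$ there is a law $\nu\le2\nu_0$, supported on $|x|\le(1+\eta)w$, whose output law satisfies $\chi^2(\bar P\|Q)\le(\mu/q)^d$. Here $\chi^2(\bar P\|Q)=\mathbb E_Q(\bar P/Q-1)^2$.*

*Proof:* Let $\pi$ be the binomial law of $|X|$ under $\nu_0$. Let $L_0,\dots,L_d$ be the Lagrange polynomials for the nodes $j_i=\lfloor w\rfloor-i$. Delete the mass of $\pi$ above $(1+\eta)w$, and add to node $j_i$ the signed mass
$$e_i=\sum_{j>(1+\eta)w}\pi(j)L_i(j).$$
This preserves the integral of every polynomial of degree at most $d$, including the total mass.

For $j>(1+\eta)w$, the inequality $y^d/d!\le e^y$ gives
$$|L_i(j)|\le\frac{j^d}{i!\,(d-i)!}\le\frac{(2j)^d}{d!}\le\left(\frac{2w}d\right)^de^{dj/w}.$$
Both $(2w/d)^d$ and $\mathbb E_{\nu_0}e^{2d|X|/w}$ are $e^{o(w)}$. The deleted mass is at most $e^{-\eta^2w/3}$ by the Chernoff bound. The Cauchy–Schwarz inequality thus gives $|e_i|\le e^{-\eta^2w/6+o(w)}$. On the other hand,
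$$\pi(j_i)\ge\frac{e^{-nD(j_i/n\|\mu)}}{n+1}\ge\frac{e^{-(d+1)^2/(w\bar\mu)}}{n+1}=e^{-o(w)}.$$
So the modified masses lie between $0$ and $2\pi$. Let $\nu$ have this weight distribution and be uniform on the strings of each weight.

For $|A|\le d$ we have $\nu(A\subseteq X)=\mathbb E_\nu\binom{|X|}{|A|}/\binom n{|A|}=\mu^{|A|}$. Expand $\nu/\nu_0-1$ in the orthonormal basis of products of standardized bits. Only degrees above $d$ occur. The squared coefficients sum to at most one, because $|\nu/\nu_0-1|\le1$.

Now $\bar P/Q=\mathbb E_{\nu_0}[\nu/\nu_0\mid Z]$. This conditional expectation maps a basis element of degree $j$ to $\rho^j$ times the corresponding output basis element, where $\rho$ is the correlation of $X_i$ and $Z_i$. The claim follows from $\rho^2\le\mu(1-2q)^2/(q\bar q)\le\mu/q$. ∎

*Proof of Theorem 2:* *Achievability:* Use Lemma 1 with the law from Lemma 5. The first term in (5) is at most $\chi^2(\bar P\|Q)\le e^{-\omega(w)}$.

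The event $\bar P(Z)<Q(Z)/2$ has $\bar P$-probability at most $2\chi^2(\bar P\|Q)$. The logarithm in (5) never exceeds $\log(1+q^{-n})=O(n)$, so this event also contributes at most $e^{-\omega(w)}$.

On its complement, use $\log(1+y)\le y^\lambda/\lambda$ and (4). We obtain
$$\mathbb E\Delta\le N^{-\lambda}e^{(1+\eta)\psi(\lambda)w+o(w)}+e^{-\omega(w)}.$$
Take $K=\lfloor e^{kw}\rfloor$, the $\lambda$ that attains $r^*(s)$, and $\eta$ sufficiently small. Then $\mathbb E\Delta=o(e^{-sw})$, and Markov's inequality gives the required codebooks.

*Converse:* Consider any subsequence on which $(\log N)/w\to r<\infty$. It suffices to prove $r\ge r^*(s)$.

There are sets $T(u)$ of a common size $\ell$ such that
$$\ell=(1-o(1))w,\qquad\Pr[T(U)\subseteq X]\ge e^{-o(w)}.$$
For $R=C$, this follows from Lemma 4 by letting $\eta$ and $c$ tend to zero slowly. For deterministic encoders, it follows from Lemma 3: let $T(u)$ be a subset of size $\lfloor w-w^{2/3}\rfloor$ of the codeword whenever such a subset exists.

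Warren will use most positions to guess $U$ and the others to test his guess. Place each position in a set $B$ independently with probability $d/\ell$. Then $|T(u)\cap B|=d$ with probability at least $1/(\ell+1)$. We can therefore fix $B$ so that the event
$$\mathcal G=\{T(U)\subseteq X,\ |T(U)\cap B|=d\}$$
has probability $e^{-o(w)}$.

Let $Z'$ be the output outside $B$. Write $P(z)$ and $Q(z)$ for its laws under the code and under obfuscation. Conditionally on $Z'=z$, apply Lemma 2 to
$$g(A)=\Pr[\mathcal G,\ T(U)\cap B=A\mid Z'=z].$$
We have $\sum_Ag(A)^2\ge\sum_u\Pr[\mathcal G,U=u\mid Z'=z]^2$. The chain rule for divergence therefore gives
$$\Delta\ge\frac{\bar G-2\mu^d}{4\Lambda_d},\qquad\bar G=\sum_{u,z}\frac{\Pr[\mathcal G,\,U=u,\,Z'=z]^2}{P(z)}.\tag{11}$$

Fix $a\in[0,1]$. For each $u$ with $|T(u)\cap B|=d$, let $\mathcal H_u$ be the set of $z$ with exactly $\lfloor a(\ell-d)\rfloor$ ones in $T(u)\setminus B$. On $\mathcal G$, Alice sends ones in all these positions. Hence
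$$\alpha_1:=\Pr[\mathcal G,\ Z'\in\mathcal H_U]=e^{-wD(a\|\bar q)+o(w)},\qquad\alpha_0:=Q(\mathcal H_u)=e^{-wD(a\|q)+o(w)},$$
where $\alpha_0$ does not depend on $u$.

Let $\Gamma=\{z:P(z)>2Q(z)\}$. The terms $P\log(P/Q)-P+Q$ are nonnegative, and on $\Gamma$ they exceed $P/6$. Thus $\Delta\ge P(\Gamma)/6$. If $P(\Gamma)\ge\alpha_1/2$, this gives $\Delta\ge\alpha_1/12$.

Otherwise, restrict the sum in (11) to $z\in\mathcal H_u\setminus\Gamma$. The probabilities in the numerators sum to at least $\alpha_1/2$, and the denominators sum to at most $2N\alpha_0$. By the Cauchy–Schwarz inequality,
$$\bar G\ge\frac{\alpha_1^2}{8N\alpha_0}.$$
This is at least $e^{-O(w)}$, so by (10) the term $2\mu^d$ in (11) is negligible. In both cases,
$$\Delta\ge e^{-o(w)}\,\alpha_1\min\left\{1,\frac{\alpha_1}{N\alpha_0}\right\}.$$
Taking exponents shows that, for every $a$,
$$s\le\max_{0\le\lambda\le1}\left\{D(a\|\bar q)+\lambda r-\lambda(2a-1)\log\frac{\bar q}q\right\}.$$
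The expression is convex in $a$ and linear in $\lambda$, so we may minimize over $a$ inside the maximum. By the equality case of (1), that minimum is $\lambda r-\psi(\lambda)$. Hence $s\le\lambda r-\psi(\lambda)$ for some $\lambda\in[0,1]$. Since $s>0$, this $\lambda$ is positive, and $r\ge r^*(s)$. ∎

## V. Discussion

We first compare Theorem 2 with the earlier exponents. In [1], choose equal energies and substitute $\rho=-\lambda/(1+\lambda)$ for the Gallager parameter. The resolvability bound there gives divergence $e^{-sw}$ when $(\log MK)/w$ exceeds
$$s+\min_{0<\lambda\le1}\frac{s+e^{\psi(\lambda)}-1}{\lambda}.$$
The VP limit of the exact i.i.d. exponent in [8, Thm. 4] removes the leading $s$. Theorem 2 further replaces $e^\psi-1$ by the strictly smaller $\psi$, and shows that no deterministic code can do better. For $q=0.1$ and large $s$, the three values are approximately $2s+7.11$, $s+7.11$ and $s+2.09$.

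At capacity, private randomness gives no further gain. In particular, if $p<q$, the best stealth exponent without a key at rate $C$ is $\max_{0\le\lambda\le1}[\lambda C-\psi(\lambda)]$. At every positive rate and for every fixed $q<1/2$, inequality (8) shows that keyless codes have $\Delta\ge e^{-O(w)}$.

Theorem 1 also accounts for a logarithm from the early covert literature. The key of order $\sqrt n\log n$ in [3] was reduced to order $\sqrt n$ in [5], and [1] obtains order $w$ in the same way. For perfect stealth the logarithm is necessary. When $\Delta=0$ this is to be expected, because the BSC is invertible and the input must then be exactly i.i.d. Inequality (8) says more: for every fixed $\sigma<R/C$, a key of length $\sigma w\log(n/w)$ leaves divergence at least $K^{-1-o(1)}$.

One case remains open, namely the exact key rate for $\Delta\le e^{-sw}$ when $R<C$ and Alice randomizes. The restriction in Theorem 2(b) cannot simply be dropped. Applying part (a) on the first $\lfloor fn\rfloor$ positions, with obfuscation on the rest, achieves every key rate above
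$$\left[\min_{0<\lambda\le1}\frac{s+f\psi(\lambda)}\lambda-R\right]^+.$$
For $f<1$ this is strictly below the deterministic optimum whenever the latter is positive. In this case Theorem 1 determines the optimal key rate only as $s+O(1)$ for $s\to\infty$.
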